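# Exact evaluation of nonlocal operators with variable horizon below the range searching bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlocal diffusion and peridynamics couple each point to all points within a horizon. A horizon that varies in space destroys the convolution structure, and its sharp edge defeats low rank compression. Tian and Engquist evaluated such operators on a uniform grid of $N$ nodes in $O(N^{2-1/d})$ operations and proposed precomputing sums over other shapes than boxes. The natural limit of that approach is the range searching exponent $2d/(d+1)$. We prove that for $d=2$ and slowly varying horizons, no cover of the truncation matrix by exactly low rank blocks improves on it. We then give an algorithm that does. For a spherical horizon $\delta(x)$ of class $C^3$, it applies the truncation matrix exactly in $O(N^{1.32})$ operations for $d=2$ and $O(N^{1.48})$ for $d=3$, setup included. A power saving holds for every $d\ge2$ and every truncation along a level set of a $C^3$ function, provided that pairs of nodes do not accumulate on that set. The bounds assume exact arithmetic and rely on fast matrix multiplication.

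## 1. Introduction

Peridynamics [20] and nonlocal diffusion [8] replace derivatives by integrals over a neighborhood of finite radius, the horizon. In heterogeneous media and in couplings with local models, the horizon varies from point to point [22]. Every node then interacts with many others, and applying the discrete operator is the main expense of a simulation.

Let $\Omega=[0,1)^d$, $h=1/n$, $G=\Omega\cap h\mathbb Z^d$ and $N=n^d$. The usual meshfree discretization [21] of nonlocal diffusion is

$$
\mathcal L_hu(x)=h^d\!\!\sum_{\substack{y\in G\\ 0<|y-x|<\delta(x)}}\!\!\omega(x,y)\,(u(y)-u(x)),\qquad \omega(x,y)=\frac{D(x)}{\delta(x)^{d+2}}\,\gamma\Big(\frac{|y-x|}{\delta(x)}\Big),
\tag{1.1}
$$

with a bounded coefficient $D$. Common choices of $\gamma(s)$ are $1/s$ and $(1-s)/s$.

For constant $\delta$ the FFT applies [24, 18]. For variable $\delta$, Tian and Engquist [23] observed that the truncation obstructs the far field compression used in multipole and hierarchical matrix methods [12, 13]. They isolated the truncation in a polynomial kernel, which reduces the difficulty to products with the *truncation matrix*

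$$
A(x,y)=\begin{cases}1,&|y-x|<\delta(x),\\0,&\text{otherwise,}\end{cases}\qquad x,y\in G.
\tag{1.2}
$$

Their algorithm assembles each ball from dyadic boxes and costs $O(N^{2-1/d})$ for $d\ge2$; see also [8, §12.1]. They left open how much a better treatment of the horizon could save.

Computing $Au$ is an offline range searching problem. For disks of arbitrary radii in the plane it can be solved with exponent $15/11$ [2]. For semialgebraic horizons of bounded complexity, the results of [9, 1] give the exponent

$$\sigma_0=\frac{2d}{d+1}.$$

This is the exponent familiar from Hopcroft's problem [11, 7]. Butterfly algorithms [5] evaluate related Fourier integral operators in quasi-linear time, but only up to a prescribed bandwidth. At the bandwidth of the grid they blur the bonds near the horizon, so they do not reproduce (1.2). To our knowledge, no exact algorithm with exponent below $\sigma_0$ was known for general smooth horizons when $d=2$ or $3$.

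**Theorem 1.1.** *Let $\delta$ be positive and of class $C^3$ on $[-1,2]^d$. Put $W(N)=N^{1.32}$ if $d=2$ and $W(N)=N^{1.48}$ if $d=3$. The following bounds are attained by deterministic algorithms and include all setup.*

1. *$Au$ can be computed exactly in $O(W(N))$ operations. So can $\mathcal L_hu$, if $\gamma$ is an even polynomial.*
2. *Let $\gamma$ be a finite linear combination of real powers of $s$, and let $0<\tau<1/2$. In $O(W(N)\log^{O(1)}(1/\tau))$ operations one can evaluate (1.1) on exactly the same bonds, with each value of $\omega$ changed by at most $\tau$.*

The table compares exponents for the product $Au$, up to arbitrarily small losses.

| Method | Horizon | $d=2$ | $d=3$ |
|---|---|---|---|
| Dyadic boxes [23] | arbitrary | $3/2$ | $5/3$ |
| Range searching [9, 1] | semialgebraic | $4/3$ | $3/2$ |
| Proposition 2.1 | arbitrary | $4/3$ | $3/2$ |
| Theorem 1.1 | $C^3$ | $244/185<1.32$ | $105/71<1.48$ |

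In Section 2 we examine methods based on precomputed sums or low rank blocks, and show that their optimal exponent in the plane is $4/3$. In Section 3 we go below $\sigma_0$. The idea is that the part of $A$ near the horizon consists of a very large number of small blocks, which fall into few types once they are written in suitable bases of the grid. All blocks of one type can then be applied together by rectangular matrix multiplication. The general result, Theorem 3.1, also treats horizons $\delta(x,y)$ and nonspherical neighborhoods under a counting hypothesis.

Several ingredients have precedents. Matching distant pieces of a curve by unimodular changes of coordinates is the idea of Bombieri and Iwaniec [4], applied to the circle problem by Iwaniec and Mozzochi [15]. Hiary [14] shares work between exponential sums with nearby parameters. That one matrix can be applied cheaply to many vectors goes back to work on rectangular products [19], and is used for Kronecker powers in [3]. Chan and Zheng [7] reuse work across tiny subproblems to remove a subpolynomial factor in Hopcroft's problem. On a grid we are able to share subproblems of polynomial size.

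Throughout, $d\ge2$ is fixed, $n$ is large and $\varepsilon>0$ is arbitrary. An *operation* is an exact arithmetic operation, comparison or rounding, or an evaluation of an elementary function or of the data. The data include the first two derivatives of the horizon when it is smooth.

We need one fact about lattice points. For $x\in h\mathbb Z^d\cap[-1,2]^d$, $R\in\mathbb R$ and $w\ge h^2$,

$$
\#\{y\in h\mathbb Z^d\cap[-1,2]^d:\ \big||y-x|^2-R\big|\le w\}=O(N^{1+\varepsilon}w).
\tag{1.3}
$$

Indeed, the integer $|y-x|^2/h^2$ takes at most $3wn^2$ values on this set, each of size $O(n^2)$. Fixing $d-2$ coordinates and using the divisor bound for sums of two squares shows that each value is taken $O(n^{d-2+\varepsilon})$ times.

## 2. The limits of precomputed sums

Suppose that a method precomputes the sum of $u$ over a set $S$ of sources and adds it to each target in a set $T$. It then uses a block $T\times S$ of ones, to which we assign the cost $|T|+|S|$. More generally, a block of rank $k$ costs $k(|T|+|S|)$. This is the usual measure for hierarchical matrices, and it describes the method of [23] up to a logarithm.

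### 2.1. Sums over half spaces

We first replace boxes by pieces of half spaces. The construction is an elementary use of the approximation of a sphere by tangent planes [10], and it needs no regularity of $\delta$.

**Proposition 2.1.** *For every $\delta:G\to(0,\infty)$, the product $Au$ can be computed exactly in $O(N^{\sigma_0+\varepsilon})$ operations. The nonzero entries of $A$ can be partitioned into blocks of ones with total cost $O(N^{\sigma_0+\varepsilon})$.*

*Proof.* We may assume $\delta\le2\sqrt d$. Cut $\Omega$ into cubes of side $\theta=N^{-1/(d+1)}$, and take a $\theta$-net of $O(\theta^{1-d})$ unit vectors. For each cube and each $\nu$ in the net, sort the nodes of the cube by $\nu\cdot y$ and store the prefix sums of $u$. Also store prefix sums of the cube totals along each line of cubes parallel to the first axis. This takes $O(N\theta^{1-d}\log N)$ operations.

Fix $x$. In each of the $O(\theta^{1-d})$ lines, the cubes inside the ball are consecutive, so their total is available at once. There remain $O(\theta^{1-d})$ cubes that meet the sphere. For such a cube, with center $y_0$, write $y_0-x=\rho(\nu+O(\theta))$ with $\rho=|y_0-x|$ and $\nu$ in the net. On this cube,

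$$|y-x|^2-\delta(x)^2=\rho^2-\delta(x)^2+2\rho\,\nu\cdot(y-y_0)+O(\theta^2).$$

Two binary searches split the sorted list into a prefix inside the ball, a suffix outside it, and a middle part on which the left side is $O(\theta^2)$. We test the middle part node by node. By (1.3), this requires $O(N^{1+\varepsilon}\theta^2)$ tests for each $x$. The first claim follows because $N\theta^{1-d}=N^2\theta^2=N^{\sigma_0}$.

For the second claim, split each prefix and each run of cubes into $O(\log N)$ dyadic intervals. Group together the targets that use the same interval, and regard each successful test as a $1\times1$ block. ∎

### 2.2. A lower bound in two dimensions

In the plane, no other choice of blocks gives a smaller exponent. Cardinal and Yuditsky [6] proved an $N^{4/3}$ bound for covers by blocks of ones, for specially constructed unit disk graphs; see also [11]. The next theorem applies to the uniform grid and allows blocks of any rank.

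**Theorem 2.2.** *Let $d=2$. Suppose that on some closed square $\Omega_0$ the horizon is positive and Lipschitz with constant $1/2$, and that $B(x,\delta(x))\subset\Omega$ for $x\in\Omega_0$. If the submatrices $A[T_j,S_j]$ cover all nonzero entries of $A$, then*

$$\sum_j\operatorname{rank}A[T_j,S_j]\,\big(|T_j|+|S_j|\big)\ \ge\ cN^{4/3},$$

*where $c>0$ is independent of $N$ and of the cover.*

*Proof.* We construct $cN^{4/3}$ nonzero entries such that every block contains at most a constant times its cost of them.

Let $\delta_0=\min_{\Omega_0}\delta$. Keeping this lower bound, shrink $\Omega_0$ to diameter at most $\delta_0/10$. Note that $\delta\le1/2$ there. Put $\lambda=n^{-2/3}$ and $e(\varphi)=(\cos\varphi,\sin\varphi)$. The *direction* of a pair $(x,y)$ is the argument of $y-x$. Let $L\ge1$ be a large constant, to be chosen in part (iv). Constants in $O(\cdot)$ do not depend on $L$.

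*(i) Nodes close to the horizon.* Fix $x\in G\cap\Omega_0$ and put $Q=(\delta_0n)^{1/3}$. Consider the primitive $m\in\mathbb Z^2$ with $Q/2\le|m|\le Q$ and argument in $[\pi/16,3\pi/16]$. Their number is of order $1/\lambda$, and their arguments are at least $Q^{-2}\ge\lambda$ apart.

The grid lines perpendicular to $m$ are $h/|m|$ apart and carry nodes at spacing $h|m|$. On the side to which $m$ points, take the line at distance $\delta(x)-\Delta$ from $x$, where $h/|m|\le\Delta<2h/|m|$. It meets the open disk in a chord of length at least $2\sqrt{\delta_0h/|m|}\ge2h|m|$. Hence the chord contains a node $y$, and

$$0<\delta(x)-|y-x|\le C_0\lambda^2 .
\tag{2.1}$$

The direction of $(x,y)$ is within $O(\lambda)$ of the argument of $m$. Discarding some of these nodes leaves a set $Y_0(x)$ of at least $c_0/(L\lambda)$ nodes that satisfy (2.1). Their directions lie in $[0,\pi/4]$ and are at least $L\lambda$ apart.

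*(ii) Two circles.* Let $x'\ne x$ be another node of $\Omega_0$. Write $r=\delta(x)$, $r'=\delta(x')$ and $x-x'=t\,e(\psi)$. If $y\in Y_0(x)$ has direction $\varphi$, then

$$|y-x'|^2-r'^2=f(\varphi)+O(\lambda^2),\qquad f(\varphi)=2rt\cos(\varphi-\psi)+t^2+r^2-r'^2 .$$

Our assumptions give $|t^2+r^2-r'^2|\le1.2\,rt$, and $\lambda^2/t\le n^{-1/3}$. So for any fixed $C'$, the set

$$J(x,x')=\{\varphi:|f(\varphi)|\le C'\lambda^2\}$$

consists of two arcs of length $O(\lambda^2/t)$. These contain the directions of $O(1+\lambda/t)$ nodes of $Y_0(x)$. Choose $C'$ so large that, for $\varphi\notin J(x,x')$, the sign of $f$ determines $A(x',y)$ and $y\notin Y_0(x')$.

*(iii) Thinning.* Say that $x'$ *blocks* $(x,y)$ if $t\le(L+1)\lambda$ and the direction of $(x,y)$ lies in $J(x,x')$. For fixed $x$, the number of pairs $(x',y)$ for which this occurs is

$$\sum_{x':\,0<t\le(L+1)\lambda}O(1+\lambda/t)=O(L^2\lambda^2n^2)=O(L^2/\lambda).$$

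Keep each node of $\Omega_0$ independently with probability $\varrho$. For a kept node $x$, let $Y(x)$ consist of the $y\in Y_0(x)$ such that no kept node blocks $(x,y)$. The set

$$\mathcal E=\{(x,y):x\text{ is kept},\ y\in Y(x)\}$$

has expected size at least $\varrho\,|G\cap\Omega_0|\,\big(c_0/(L\lambda)-O(\varrho L^2/\lambda)\big)$. For a small constant $\varrho$, depending on $L$, we can therefore fix an outcome with $|\mathcal E|\ge c_1N/\lambda=c_1N^{4/3}$. It has two properties.

- **(a)** For kept $x$ and $x'$, the value $A(x',y)$ changes $O(1)$ times as $y$ runs through $Y(x)$ in angular order.
- **(b)** Two pairs of $\mathcal E$ with the same target or the same source have directions at least $L\lambda$ apart.

Property (a) is trivial for $x=x'$. Otherwise it follows from (ii), since $J(x,x')$ contains $O(1)$ directions from $Y(x)$ when $t>(L+1)\lambda$, and none for smaller $t$.

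Property (b) needs proof only for pairs $(x,y)$ and $(x',y)$. Call their directions $\varphi$ and $\varphi'$. Then $\varphi\in J(x,x')$, and so $t>(L+1)\lambda$. By (2.1), we also have $t\le|r-r'|+r'|\varphi-\varphi'|+2C_0\lambda^2$. Hence

$$|r-r'|\le t/2\le r'|\varphi-\varphi'|+2C_0\lambda^2 .
\tag{2.2}$$

Since $r'\le1/2$, this gives (b) for large $n$.

*(iv) Blocks of ones.* We claim that a block $T\times S$ of ones contains at most $|T|+|S|$ pairs of $\mathcal E$. It suffices to show that each such pair has the largest direction among the pairs of $\mathcal E$ in the block that share its target, or among those that share its source.

Suppose not. By (b), the block contains pairs $(x,y)$, $(x,y_+)$ and $(x',y)$ of $\mathcal E$ with directions $\varphi$, $\varphi+a$ and $\varphi+b$, where $a,b\in[L\lambda,\pi/4]$. Using (2.1) for all three pairs, we obtain

$$
\begin{aligned}
|y_+-x'|^2-r'^2&=2(y_+-y)\cdot(x-x')+O(\lambda^2)\\
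&=2r\big(e(\varphi+a)-e(\varphi)\big)\cdot\big(r'e(\varphi+b)-re(\varphi)\big)+O(\lambda^2)\\
&=4r\sin\tfrac a2\,\Big[2r'\sin\tfrac b2\cos\tfrac{b-a}2+(r-r')\sin\tfrac a2\Big]+O(\lambda^2).
\end{aligned}
$$

In the given range, $2\sin\frac b2\cos\frac{b-a}2\ge0.89\,b$ and $\sin\frac a2\le0.39$. By (2.2), the bracket is at least $r'b/2-O(\lambda^2)$. The whole expression is therefore at least $\frac12\delta_0^2L^2\lambda^2-O(\lambda^2)$, which is positive for large $L$. This contradicts $A(x',y_+)=1$.

*(v) Blocks of rank $k\ge1$.* Delete the rows that were not kept, and choose at most $k$ of the remaining rows that span the others. Partition $S$ into classes $S_\alpha$ according to the entries in the chosen rows. Columns in one class agree in all kept rows of $T$.

Let $T_\alpha$ be the set of kept $x\in T$ for which $Y(x)$ meets $S_\alpha$. Then $T_\alpha\times S_\alpha$ is a block of ones. By (a), each $x$ belongs to $O(k)$ of the sets $T_\alpha$. By (iv), the number of pairs of $\mathcal E$ in $T\times S$ is at most

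$$\sum_\alpha\big(|T_\alpha|+|S_\alpha|\big)=O(k|T|)+|S| .$$

Summing over the cover proves the theorem. ∎

The theorem concerns a class of methods. It holds for constant horizons too, where the FFT is faster because it exploits the repetition of blocks. We now show that enough repetition survives when the horizon varies.

## 3. The sharing of blocks

We work with a general truncation. Let $\Phi\in C^3(U)$, where $U=[-1,2]^{2d}$. For $x,y\in G$, set $A_\Phi(x,y)=1$ if $\Phi(x,y)<0$, and $A_\Phi(x,y)=0$ otherwise. The pairs close to the truncation are counted by

$$E(w)=\#\{(x,y)\in U\cap h\mathbb Z^{2d}:|\Phi(x,y)|\le w\}.$$

Define

$$
p=\frac{\sigma_0}{\sigma_0+3+\frac45d(2d+1)},\qquad \sigma=\sigma_0-\Big(\sigma_0-\frac65\Big)p .
\tag{3.1}
$$

Then $\sigma<\sigma_0$ for all $d\ge2$. For $d=2$ we have $p=4/37$ and $\sigma=244/185$. For $d=3$ we have $p=5/71$ and $\sigma=105/71$.

**Theorem 3.1.** *There is a deterministic algorithm which, given a bound for $\|\Phi\|_{C^3(U)}$ and access to $\Phi$ and its first two derivatives, computes $A_\Phi u$ exactly. If $M\ge1$ and*

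$$
E(w)\le MN^2w\qquad\text{for all }w\ge N^{\sigma-2},
\tag{3.2}
$$

*then it uses $O(MN^\sigma)$ operations, setup included. The implied constant depends only on $d$ and the given bound.*

Hypothesis (3.2) affects only the running time. Some such hypothesis is necessary. Adding disjoint bumps of height comparable to $h^3$ to $\Phi=x_1-y_1$ keeps the $C^3$ norm bounded and sets $N^{2-1/d}$ entries arbitrarily.

We use the following result of Le Gall and Urrutia [16, Table 3 and footnote 1]. The exponent of the product of a $P\times P$ matrix and a $P\times P^3$ matrix is at most $4.199712$. In particular,

$$
\text{this product can be computed in }O(P^{4.1998})\text{ arithmetic operations.}
\tag{3.3}
$$

Thus a $P\times P$ block costs less than $P^{6/5}$ per vector if it is applied to $P^3$ vectors at once. Range searching would spend about $P^{\sigma_0}$ on each vector, and this difference is the source of the saving.

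Let $P$ be the power of two with $N^p/2<P\le N^p$, and put

$$\theta=(P/N)^{1/(d+1)},\qquad \Lambda=P^{4/5},\qquad I=(N/P)^{\sigma_0}.$$

There will be $O(MI)$ blocks of order $P$, and we distinguish between them at relative resolution $1/\Lambda$. Direct calculation gives

$$
\theta^{-2d}=\frac{N^2\theta^2}{P^2}=I,\qquad N\theta^{1-d}=IP,\qquad N^\sigma\le\frac{N^2\theta^2}{\Lambda}=IP^{6/5}=O(N^\sigma).
\tag{3.4}
$$

The choice of $p$ gives the first inequality below. The upper bound on $\theta$ follows from it, since $I=\theta^{-2d}$.

$$
\Lambda^{d(2d+1)}P^3\le I,\qquad h\le\theta\le1/\Lambda .
\tag{3.5}
$$

By (3.4), hypothesis (3.2) applies to every $w\ge\theta^2/\Lambda$. For large $N$, all points within $O(\theta)$ of $\Omega\times\Omega$ lie in $U$. The constants $C_1,C_2,C_3\ge1$ below depend only on $d$ and the bound for $\|\Phi\|_{C^3(U)}$.

The algorithm has four steps, whose analysis proves the theorem.

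1. *Cut the domain into cubes, and handle the pairs of cubes on which $\Phi$ has one sign.*
2. *Cover each remaining pair by thin lattice tiles, and handle the pairs of tiles on which $\Phi$ has one sign.*
3. *Sort the remaining pairs of tiles into types, and apply all blocks of a type together.*
4. *Test individually the entries that the type does not decide.*

**Step 1.** *Cubes.* Cover $G$ by disjoint half open cubes of side $\theta$, and choose a node of $G$ in each. Consider a pair $(X,Y)$ of cubes, with chosen nodes $x_0,y_0$. On $X\times Y$ we have $|\Phi-\Phi(x_0,y_0)|\le C_1\theta$. Call the pair *cut* if $|\Phi(x_0,y_0)|\le C_1\theta$.

On every other pair $A_\Phi$ is constant. The contributions of those pairs are obtained from the cube totals of $u$ in $O(N+\theta^{-2d})=O(N+I)$ operations.

Each cube contains at least $2^{-d}N\theta^d$ points of $h\mathbb Z^d$, and $|\Phi|\le2C_1\theta$ on a cut pair. The number of cut pairs is therefore

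$$
O\big(E(2C_1\theta)/(N\theta^d)^2\big)=O(M\theta^{1-2d}).
\tag{3.6}
$$

**Step 2.** *Tiles.* A slab of width $\theta^2$ in a cube of side $\theta$ has the volume of about $N\theta^{d+1}=P$ grid cells. The actual number of nodes in it depends on its orientation. We avoid this difficulty by using boxes in an adapted basis of the grid.

**Lemma 3.2.** *Given a unit vector $\nu$, one can find in $O(\log N)$ operations a basis $v_1,\dots,v_d$ of $h\mathbb Z^d$ and powers of two $m_1,\dots,m_d\ge1$ such that*

$$\prod_im_i=P,\qquad (m_i-1)|v_i|=O(\theta),\qquad (m_i-1)|\nu\cdot v_i|=O(\theta^2).$$

*Proof.* Use the Euclidean norm $\|v\|^2=\theta^{-2}|v|^2+\theta^{-4}(\nu\cdot v)^2$. In this norm the covolume of $h\mathbb Z^d$ is $h^d\theta^{-d}(1+\theta^{-2})^{1/2}\le\sqrt2/P$. The reduction algorithm of [17] yields a basis with

$$\prod_i\|v_i\|\le2^{d(d-1)/4}\sqrt2/P\le 2^{d^2}/P .$$

It makes $O(\log N)$ exchanges, each of constant cost, because its potential stays between two fixed powers of $N$.

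Let $m_i'$ be the least power of two that is at least $\max(1,2^d/\|v_i\|)$. Then $\prod_im_i'\ge P$ and $(m_i'-1)\|v_i\|\le2^{d+1}$. Halve factors larger than one until the product equals $P$. ∎

The translates of $\{\sum_ij_iv_i:j_i\in\mathbb Z,\ 0\le j_i<m_i\}$ by the lattice spanned by the $m_iv_i$ partition $h\mathbb Z^d$. We call them *tiles*, call $(m_1,\dots,m_d)$ their *shape*, and call the point with $j=0$ the *corner*. Each tile has exactly $P$ points, diameter $O(\theta)$, and width $O(\theta^2)$ in the direction $\nu$.

For a cut pair $(X,Y)$, put $a=\nabla_x\Phi(x_0,y_0)$ and $b=\nabla_y\Phi(x_0,y_0)$. Choose unit vectors $\nu,\nu'$ with $a=|a|\nu$ and $b=|b|\nu'$. Cover $X\cap G$ by the $\nu$-tiles $T$ that meet it, and $Y\cap G$ by the $\nu'$-tiles $S$ that meet it. These tiles lie within $O(\theta)$ of the cubes, so together they contain $O(N\theta^d)$ points. While treating $(X,Y)$, we take the input to be zero outside $Y\cap G$ and discard outputs outside $X\cap G$. Each entry of $A_\Phi$ is then counted exactly once.

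Denote the corners by $x_T$ and $y_S$, and set

$$\ell(T)=\Phi(x_0,y_0)+a\cdot(x_T-x_0),\qquad \ell'(S)=b\cdot(y_S-y_0).$$

Taylor's formula and the thinness of the tiles give

$$|\Phi-\ell(T)-\ell'(S)|\le C_2\theta^2\quad\text{on }T\times S .$$

Call $(T,S)$ *active* if $|\ell(T)+\ell'(S)|\le C_2\theta^2$. On an inactive pair, $\Phi$ has the sign of $\ell(T)+\ell'(S)$.

Sort the tiles $S$ by $\ell'(S)$ and form prefix sums of their totals. For each $T$, the inactive tiles with negative sign form a prefix of this list, and the active tiles form the next interval. Finding the tiles and adding all inactive contributions thus takes $O(N\theta^d\log N)$ operations per cut pair. By (3.4) and (3.6), the total is $O(MIP\log N)$.

We record a fact that will be used twice.

> **(O)** A point $(x,y)\in h\mathbb Z^{2d}$ lies in $O(1)$ active pairs, counted over all cut pairs of cubes.

Indeed, only $O(1)$ pairs of cubes are within $O(\theta)$ of the point, and for each of them it lies in at most one pair of tiles.

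An active pair contains $P^2$ points, and $|\Phi|\le2C_2\theta^2$ at all of them. By (O), the number of active pairs is

$$
O\big(E(2C_2\theta^2)/P^2\big)=O(MI).
\tag{3.7}
$$

**Step 3.** *Types.* For an active pair $(T,S)$, let $V$ be the matrix with columns $(m_i-1)v_i$ belonging to $T$, and let $V'$ be the corresponding matrix for $S$. The points of the tiles are

$$x=x_T+V\xi,\qquad y=y_S+V'\zeta .$$

Here $\xi_i\in\{0,\frac1{m_i-1},\dots,1\}$, with $\xi_i=0$ when $m_i=1$, and likewise for $\zeta$. The ranges of $\xi$ and $\zeta$ depend only on the shapes. Lemma 3.2 gives

$$
V,\ V'=O(\theta),\qquad \nu^{\mathsf T}V,\ \nu'^{\mathsf T}V'=O(\theta^2).
\tag{3.8}
$$

Let $\theta^2q(\xi,\zeta)$ be the Taylor polynomial of degree two, at the origin, of $\Phi(x_T+V\xi,\,y_S+V'\zeta)$. The remainder on the block is $O(\theta^3)$.

All coefficients of $q$ are $O(1)$. For the constant term this holds because the pair is active. For the quadratic terms it follows from $V,V'=O(\theta)$. For the terms linear in $\xi$, we use $\nabla_x\Phi(x_T,y_S)=|a|\nu+O(\theta)$ together with both parts of (3.8). The terms linear in $\zeta$ are similar.

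Round each coefficient of $q$ to the nearest multiple of $1/\Lambda$, and call the result $\tilde q$. Since $\theta\le1/\Lambda$,

$$
|\Phi(x,y)-\theta^2\tilde q(\xi,\zeta)|\le C_3\theta^2/\Lambda\quad\text{on }T\times S.
\tag{3.9}
$$

The *type* of $(T,S)$ consists of $\tilde q$ and the two shapes. The bases are not part of the type, so blocks with different positions and orientations can have the same type.

**Lemma 3.3.** *At most $O(\Lambda^{d(2d+1)}\log^{2d-2}N)$ types occur.*

*Proof.* There are $O(\log^{d-1}N)$ shapes on each side. The constant and linear coefficients of $\tilde q$ can be chosen in $O(\Lambda^{2d+1})$ ways.

In the quadratic part of $q$, replace $V$ by $V-\nu\nu^{\mathsf T}V$ and $V'$ by $V'-\nu'\nu'^{\mathsf T}V'$. By (3.8), this changes the coefficients by $O(\theta)=O(1/\Lambda)$. Both new matrices are singular. Hence the symmetric $2d\times2d$ matrix of the new quadratic form annihilates $(\kappa,0)$ and $(0,\kappa')$ for some unit vectors $\kappa,\kappa'\in\mathbb R^d$.

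Replace $\kappa$ and $\kappa'$ by nearby members of a fixed $1/\Lambda$-net of the unit sphere, and compress the form to the orthogonal complement of the two resulting vectors in $\mathbb R^{2d}$. This is a further change of $O(1/\Lambda)$. There are $O(\Lambda^{2d-2})$ choices of the two net vectors. For each choice, the compressed forms lie in a bounded subset of a linear space of dimension $(d-1)(2d-1)$.

The quadratic parts of all the polynomials $q$ can therefore be covered by $O(\Lambda^{2d-2+(d-1)(2d-1)})$ balls of radius $O(1/\Lambda)$. Each ball produces $O(1)$ rounded values. Finally,

$$(2d+1)+(2d-2)+(d-1)(2d-1)=d(2d+1).\qquad ∎$$

Compute the type of every active pair and sort the pairs by type, in $O(MI\log N)$ operations. For each type that occurs, use $O(P^2)$ operations to form the $P\times P$ matrix

$$B(\xi,\zeta)=\begin{cases}1,&\tilde q(\xi,\zeta)<-C_3/\Lambda,\\0,&\text{otherwise,}\end{cases}$$

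together with the list of *undecided* positions, where $|\tilde q(\xi,\zeta)|\le C_3/\Lambda$. By (3.9), at every other position $B$ agrees with the indicator of $\Phi<0$, on every block of this type.

Each active pair supplies an input vector of length $P$. Arrange the vectors of one type in groups of $P^3$, padding the last group with zeros. Multiply each group by $B$ using (3.3), and add the resulting columns to the output. Moving the data takes $O(MIP)$ operations.

By (3.7), Lemma 3.3 and (3.5), the number of matrix products is

$$O\Big(\frac{MI}{P^3}+\Lambda^{d(2d+1)}\log^{2d-2}N\Big)=O\Big(\frac{MI}{P^3}\log^{2d-2}N\Big).$$

Since $P$ is comparable to a fixed power of $N$, the cost of Step 3 is

$$O\big(MIP^{1.1998}\log^{2d-2}N\big)=O(MIP^{6/5}).$$

**Step 4.** *Undecided entries.* For each active pair, go through the undecided list of its type. If the corresponding point $(x,y)$ lies in $(X\cap G)\times(Y\cap G)$ and $\Phi(x,y)<0$, add $u(y)$ to the output at $x$. As $B$ vanishes at undecided positions, the output is now exactly $A_\Phi u$.

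By (3.9), every point visited satisfies $|\Phi|\le2C_3\theta^2/\Lambda$. By (O), it is visited $O(1)$ times. The cost of Step 4 is therefore

$$O\big(MI+E(2C_3\theta^2/\Lambda)\big)=O(MN^2\theta^2/\Lambda)=O(MIP^{6/5}).$$

Adding the four steps and using (3.4) gives $O(MN^\sigma)$. This proves Theorem 3.1. ∎

### 3.1. Applications to nonlocal operators

*Example 1. Horizons $\delta(x)$.* Here we prove Theorem 1.1. Take $\Phi=|y-x|^2-\delta(x)^2$. Summing (1.3) over $x$ gives $E(w)=O(N^{2+\varepsilon}w)$ for $w\ge N^{-2/d}$. From (3.1),

$$\sigma_0-\sigma\le\frac45\,p\le\frac2{d(2d+1)}\le\frac2{d(d+1)},$$

so $\sigma\ge2-2/d$. Thus (3.2) holds with $M=O(N^\varepsilon)$, and $Au$ costs $O(N^{\sigma+\varepsilon})$. This is $O(W(N))$ for $d=2,3$ and small $\varepsilon$.

If $\gamma$ is an even polynomial, then $\omega$ is a finite sum of terms $f(x)y^\beta$. As in [23], $\mathcal L_hu$ is obtained by applying $A$ to the vectors $y^\beta u(y)$ and $y^\beta$. This proves part 1.

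For part 2, $\omega$ is a finite sum of terms $f(x)|z|^\alpha$, with $z=y-x$ and $f$ bounded. Let $\delta_0=\min(1,\min\delta)$. The function $s^{\alpha/2}$ is analytic near $[\delta_0^2,d]$. Hence there is a polynomial $g(z)$ in $|z|^2$, of degree $O(\log(1/\tau))$, that approximates $|z|^\alpha$ to any fixed fraction of $\tau$ for $\delta_0\le|z|\le\sqrt d$. Replace $|z|^\alpha$ by

$$g(z)+\big(|z|^\alpha-g(z)\big)\,\chi(0<|z|<\delta_0).$$

The second term is translation invariant and is supported inside every horizon, so the FFT applies to it. The first term requires $O(\log^d(1/\tau))$ products with $A$. No bond is added or removed, and part 2 follows. ∎

The same argument covers the linear bond based peridynamic kernel, whose extra factor $z\otimes z/|z|^2$ is a polynomial times a power of $|z|$. For spherical horizons $\delta(x)$, the interest of Theorem 3.1 lies in $d=2,3$. When $d\ge4$ it is better to use one FFT for each of the $O(n^2)$ distinct lattice balls, at total cost $O(N^{1+2/d}\log N)$.

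*Example 2. Horizons $\delta(x,y)$.* Operators of divergence type use a symmetric horizon. Let $\delta\in C^3(U)$ be positive, and consider the truncation $|y-x|<\sqrt t\,\delta(x,y)$ for $t\in[1/2,2]$. This corresponds to $\Phi=\Psi-t$ with $\Psi=|y-x|^2/\delta(x,y)^2$.

Place a unit mass at $\Psi(x,y)$ for each $(x,y)\in U\cap h\mathbb Z^{2d}$. The resulting measure on $\mathbb R$ has mass $O(N^2)$, and $\sup_wE(w)/(2w)$ is its Hardy–Littlewood maximal function at $t$. By the weak type inequality, (3.2) holds for all $t$ outside a set of measure $O(1/M)$.

Take $M=N^\varepsilon$, let $n$ run through the powers of two, and apply the Borel–Cantelli lemma. For almost every $t$, the truncation matrices on these grids can then be applied exactly in $O(N^{\sigma+\varepsilon})$ operations, with a constant depending on $t$. The argument works for any $\Psi\in C^3(U)$, so it includes ellipsoidal horizons and smoothly mapped grids. We do not claim the bound for every $t$.

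*Example 3. Small horizons.* Let $\rho=mh\le1$ with $m$ an integer. Suppose that $\delta(x)=\rho\,\beta(x/\rho)$, where $0<\beta\le1$ and $\beta$ is bounded in $C^3(\mathbb R^d)$. Targets in a cube of side $\rho$ interact only with sources in the concentric cube of side $3\rho$. After rescaling, this is an instance of Example 1 with $(3m)^d$ nodes. The product $Au$ therefore costs $O(Nm^{d(\sigma-1)+\varepsilon})$. This is $O(Nm^{0.64})$ for $d=2$ and $O(Nm^{1.44})$ for $d=3$, compared with $O(Nm^{d-1})$ for dyadic boxes.

## 4. Conclusion

We have studied the exact evaluation of truncated kernels with variable horizon on a uniform grid. Choosing better shapes for precomputed sums lowers the exponent from $2-1/d$ to $2d/(d+1)$ for arbitrary spherical horizons. In the plane, under the hypotheses of Theorem 2.2, no cover by exactly low rank blocks goes further. That exponent is nevertheless not the complexity of the problem. For $C^3$ horizons $\delta(x)$, the blocks along the horizon repeat after a change of lattice basis, and applying them together saves a power of $N$.

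The results are asymptotic, and we report no timings or analysis of rounding errors. Proposition 2.1 uses only sorting and prefix sums and is the natural candidate for implementation. Theorem 3.1 inherits the very large constants of (3.3).

Several questions remain. The saving is limited mainly by the number of types in Lemma 3.3, and we do not know whether exact evaluation in $N^{1+o(1)}$ operations is possible. The method uses both the grid and the smoothness of the horizon, so it does not reach unstructured point sets or rough horizons. It would also be useful to remove the exceptional set in Example 2 for curved horizons, and to extend Theorem 2.2 to three dimensions.
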